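# Finding the Homology of Locally Constrained Submanifolds from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the worst case, finding the homology of a submanifold of $\mathbb R^D$ takes a number of random points exponential in its dimension. We show that this growth disappears for *locally constrained* submanifolds. These are compact connected submanifolds in which each coordinate interacts appreciably with boundedly many others, a coordinatewise condition number is bounded, and the path diameter in the maximum norm is bounded. Whatever the dimension of such a manifold, $O(\log D)$ uniformly distributed points determine all of its integral homology groups with high confidence. The pattern of interactions may be unknown, and every coordinate may carry a small error. If the interactions follow a known path or tree of bounded degree, the homology in each fixed degree can be computed in time polynomial in $D$. If the coordinates form a large periodic grid and the manifold is translation invariant, one point suffices. The order $\log D$ is optimal, and without the diameter bound exponentially many points are needed.

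## 1 Introduction

Niyogi, Smale and Weinberger [1] showed that a union of small balls around random points of a submanifold has the homology of the submanifold. Their sample size is governed by the volume of the manifold and by a condition number $1/\tau$. The geometric constants have since been made tight [2], and the dependence on volume is known to be unavoidable for general submanifolds [3, 4]. These results, and the algorithms built on dense point sets [5, 6], are effective only in low dimension. Even for a product of $d$ circles, a dense sample has size exponential in $d$.

Long signals, images and large mechanical systems have many degrees of freedom. Their structure comes from the fact that each constraint involves only a few variables. We ask whether this suffices to find the homology of the whole configuration space from a sample that is very far from dense. We show that it does, provided that the constraints are well conditioned and that any two configurations can be joined in bounded time, with every coordinate moving at bounded speed.

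There are three parts to the answer. First, $O(\log D)$ points determine all the homology groups, although the dimension may be proportional to $D$ and the Betti numbers exponential in $D$. The union of balls is replaced by the set of points that resemble the data on every small set of coordinates. Second, when the interactions follow a known path or tree of bounded degree, the homology in a fixed degree is computed from two cubical complexes of polynomial size. Third, known symmetries can take the place of independent samples, and in large translation invariant systems a single point is enough.

Locality has been exploited in related problems. Global models assembled from patches appear in image processing [7] and in the study of diffusion models [8], and the topology of the patches themselves was examined in [9]. Graphical models allow structure learning from logarithmically many samples [10] and improved rates of density estimation [11]. Those results do not address the topology of a support cut out by hard constraints. They also do not supply the lower bounds on local probabilities that are needed here. We derive such bounds from the geometry, with no mixing assumption.

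Several ideas in the proofs are borrowed. Homology is read from the image of an inclusion, as in [5, 12]. The retraction follows Michael's construction for paraconvex sets [13]. The probability bound combines a finite propagation estimate, in the spirit of [14], with the counting in Kesten's pattern theorem [15]. The algorithm adapts Thurston's fragmentation of diffeomorphisms [16].

## 2 Preliminaries

We write $\|x\|=\max_i|x_i|$ and $\|x\|_S=\max_{i\in S}|x_i|$. The $\ell^1$ and Euclidean norms are $|x|_1$ and $|x|_2$. Let $\mathcal M\subset\mathbb R^D$, $D\ge2$, be a compact connected smooth submanifold without boundary. Let $P_p$ and $Q_p=I-P_p$ be the orthogonal projections onto its tangent and normal spaces at $p$. Homology has integer coefficients.

By Federer's criterion [17], the number $\tau$ of [1] is the largest for which $|Q_p(q-p)|_2\le|q-p|_2^2/2\tau$ for all $p,q\in\mathcal M$. Our condition number comes from a coordinatewise form of this inequality.

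**Definition 2.1** *Let $\kappa$ be a positive integer, $\Delta\ge1$, and $N:[0,\infty)\to\mathbb N$ nondecreasing. We call $\mathcal M$ locally constrained with parameters $(\kappa,\Delta,N)$ if the following hold.*

*(a) There is a pseudometric $\rho$ on $\{1,\dots,D\}$, possibly taking the value $\infty$, whose closed balls of radius $u$ have at most $N(u)$ elements.*

*(b) For all $p,q\in\mathcal M$, $v\in\mathbb R^D$ and $i$,*

$$|(Q_pv)_i|\le\kappa\max_l e^{-\rho(i,l)}|v_l|,\tag{1}$$

$$|(Q_p(q-p))_i|\le\kappa\max_l e^{-\rho(i,l)}(q_l-p_l)^2.\tag{2}$$

*(c) Any two points of $\mathcal M$ are joined by a path $\gamma:[0,1]\to\mathcal M$ with $\|\gamma(t)-\gamma(t')\|\le\Delta|t-t'|$.*

Typically the coordinates sit in groups of bounded size at the vertices of a graph, and $\rho$ is a fixed multiple of the graph distance. For instance, all powers of a fixed compact connected submanifold are locally constrained with the same parameters. Section 7 shows that (a) and (b) hold for every sparse, well conditioned system of equations. Such systems also satisfy

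$$|Q_p(q-p)|_1\le\kappa|q-p|_2^2,\tag{3}$$

which we use only for statements about diffeomorphism type.

Points are drawn independently from a probability measure $\mu$ on $\mathcal M$. We assume that $\mu$ has a positive smooth density $\phi$ with respect to Riemannian volume, and that $\|\nabla_{\mathcal M}\log\phi\|\le\kappa$. The uniform measure is the basic case.

Fix $\eta\le10^{-5}\kappa^{-3}$, depending only on $\kappa$, small enough that Proposition 4.1 applies with $\epsilon=16\kappa\eta$. Put

$$r=\log(24\kappa\Delta^2/\eta),\qquad s=N(r).$$

Each coordinate of each sampled point may be altered arbitrarily by up to $\eta/2$. We round the results to the grid $\eta\mathbb Z^D$ and call them $\bar x=\{x_1,\dots,x_n\}$. Unless stated otherwise, $C$ denotes a constant depending only on $(\kappa,\Delta,N)$.

Write $B(S,u)=\{i:\rho(i,S)\le u\}$. If $\rho$ is known, the *windows* are the balls $B(i,r)$. If not, the windows are all sets of $\min(s,D)$ coordinates. In both cases there are at most $D^s$ windows, each has at most $s$ elements, and every ball $B(i,r)$ lies in a window.

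## 3 An Outline of the Main Results

Let $\mathcal M$ be locally constrained. For $b>0$ define

$$U(b)=\{x\in\mathbb R^D:\text{ for every window }S\text{ there is }x'\in\bar x\text{ with }\|x-x'\|_S\le b\}.$$

Different windows may use different data points. Let $U$ and $U'$ be the connected components of $x_1$ in $U(7\eta)$ and $U(70\kappa\eta)$.

Call $\bar x$ *locally dense* in $\mathcal M$ if each data point is within $\eta$ of $\mathcal M$ in the maximum norm and $\mathcal M\subset U(4\eta)$. The deterministic part of the argument, given in Section 4, is the following.

**Proposition 3.1** *If $\bar x$ is locally dense in $\mathcal M$, then for every $j$ the image of $H_j(U)\to H_j(U')$ is isomorphic to $H_j(\mathcal M)$.*

Section 5 shows that local density is reached quickly. Put

$$m=\lceil\Delta/\eta\rceil,\qquad L=10\kappa r,\qquad R=mL,\qquad\alpha=\exp\big(-11\kappa^3\Delta\,m\,s\,N(R)\big).$$

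**Proposition 3.2** *The data are locally dense with probability at least $1-\delta$ provided*

$$n\ge\frac2\alpha\Big(s\log(mD)+\log\frac1\delta\Big).$$

None of $m,s,\alpha$ depends on $D$, on the dimension of $\mathcal M$, or on its volume. The two propositions, with Proposition 4.1 for the last assertion, give the main theorem.

**Theorem 3.1** *Let $\mathcal M\subset\mathbb R^D$ be locally constrained with parameters $(\kappa,\Delta,N)$, and let $\bar x$ be sampled as in Section 2 with $n\ge C\log(D/\delta)$. Then with probability at least $1-\delta$ the data are locally dense and*

$$H_j(\mathcal M)\cong\operatorname{Im}\big(H_j(U)\to H_j(U')\big)\quad\text{for all }j.$$

*The pseudometric $\rho$ need not be known. Among manifolds with these parameters that also satisfy (3), locally dense data determine $\mathcal M$ up to diffeomorphism.*

Symmetry reduces the sample size further.

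**Theorem 3.2** *Suppose in addition that $\rho$ is known, and that a known group of coordinate permutations preserves $\rho$ and $\mathcal M$. Let every orbit of coordinates have at least $g$ elements, and add all translates of the data to $\bar x$. Then the conclusions of Theorem 3.1 hold whenever $ng\ge C\log(D/\delta)$.*

For the translations of a periodic grid, $g$ is proportional to $D$. One random point then gives the homology, with failure probability exponentially small in $D$.

### 3.1 Computing the Homology

The sets $U$ and $U'$ are finite cubical complexes, but they have exponentially many cells. In low degrees a small part of them suffices. Assume that $\rho$ is known and that an ordering of the coordinates has been chosen. To find $H_j(\mathcal M)$, proceed as follows.

1. Put $\Lambda=4r\Delta/\eta$. For $t=1,\dots,D$ form the *wall*
$$W_t=\{i:\min B(i,\Lambda)\le t\le\max B(i,\Lambda)\}.$$
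Let $w=\max_t|W_t|$.

2. Let $Z_k$ be the set of points that agree with $x_1$ outside some union of at most $k$ walls. List the grid cells of $Z_j\cap U(7\eta)$ and of $Z_{2j+1}\cap U(70\kappa\eta)$. A cell is tested by testing its center.

3. Let $X$ and $X'$ be the components of $x_1$ in these two complexes.

4. Output the image of $H_j(X)\to H_j(X')$.

**Theorem 3.3** *If $\mathcal M$ is locally constrained and $\bar x$ is locally dense, the output is isomorphic to $H_j(\mathcal M)$. The running time is $n\,(C^wD)^{O(j+1)}$.*

The proof is in Section 6. For a path or a cycle in its natural order, $w=O(1)$. A tree of bounded degree can be ordered so that $O(\log D)$ edges cross any position: split it along an edge into parts of comparable size, and recurse. Then $w=O(\log D)$. In these cases, for fixed $j$ and fixed parameters, both the sample and the computation are small: $O(\log D)$ points and time polynomial in $D$. For a $k$-dimensional grid with equal sides, $w=O(D^{1-1/k})$.

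## 4 The Retraction Argument

We compare two ways of measuring distance to the manifold:

$$h(x)=\min_{q\in\mathcal M}\|x-q\|,\qquad\ell(x)=\max_S\min_{q\in\mathcal M}\|x-q\|_S,$$

where $S$ runs over the windows. Clearly $\ell\le h$. For locally dense data,

$$\{\ell\le b-4\eta\}\subset U(b)\subset\{\ell\le b+\eta\}.\tag{4}$$

**Lemma 4.1** *If $z\in\mathcal M$ and $\|x-z\|=h(x)$, then $h(x)\le\|Q_z(x-z)\|$.*

PROOF: Take a curve $z(t)$ in $\mathcal M$ leaving $z$ with velocity $P_z(x-z)$. Then

$$x-z(t)=(1-t)(x-z)+tQ_z(x-z)+o(t).$$

The left side has norm at least $h(x)$. Let $t\downarrow0$. □

The next lemma passes from local to global closeness.

**Lemma 4.2** *Let $\eta\le b\le1/(10\kappa^2)$. A connected subset of $\{\ell\le b\}$ that meets $\{h<2\kappa b\}$ is contained in $\{h<2\kappa b\}$.*

PROOF: It is enough to exclude a point $x$ with $\ell(x)\le b$ and $h(x)=2\kappa b$. Let $z\in\mathcal M$ be nearest to such an $x$. Given $i$, choose $q\in\mathcal M$ with $\|x-q\|_{B(i,r)}\le b$. On $B(i,r)$ we have $|q_l-z_l|\le3\kappa b$. Everywhere we have $|q_l-z_l|\le\Delta$ and $|x_l-q_l|\le2\Delta$. By (2) and (1),

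$$|(Q_z(q-z))_i|\le\kappa\max(9\kappa^2b^2,\Delta^2e^{-r})\le0.9\,\kappa b,$$

$$|(Q_z(x-q))_i|\le\kappa\max(b,2\Delta e^{-r})=\kappa b.$$

Since $i$ is arbitrary, $\|Q_z(x-z)\|\le1.9\,\kappa b$. This contradicts Lemma 4.1. □

**Lemma 4.3** *There is a continuous retraction $\pi$ of $\Omega=\{h<1/(100\kappa)\}$ onto $\mathcal M$ with $\|\pi(x)-x\|\le4h(x)$.*

PROOF: The open sets $\{x:\|x-p\|<2h(x)\}$, $p\in\mathcal M$, cover $\Omega\setminus\mathcal M$. Take a subordinate locally finite partition of unity $(\chi_p)$. Put $T(x)=\sum_p\chi_p(x)p$ off $\mathcal M$, and $T(x)=x$ on $\mathcal M$. Then $\|T(x)-x\|\le2h(x)$, so $T$ is continuous.

Let $z\in\mathcal M$ be nearest to $T(x)$. Then $\|T(x)-z\|\le3h(x)$, so $\|p-z\|\le7h(x)$ whenever $\chi_p(x)>0$. By Lemma 4.1 and (2),

$$h(T(x))\le\sum_p\chi_p(x)\|Q_z(p-z)\|\le49\kappa\,h(x)^2\le h(x)/2.$$

The iterates of $T$ therefore converge uniformly to the required map. □

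PROOF OF PROPOSITION 3.1: The manifold is connected and lies in $U(7\eta)$, as does a shortest segment from $x_1$ to it. So $\mathcal M\subset U$. By (4) and Lemma 4.2, with $b=8\eta$ and $b=71\kappa\eta$,

$$\mathcal M\subset U\subset\{h<16\kappa\eta\},\qquad U'\subset\{h<142\kappa^2\eta\}\subset\Omega.\tag{5}$$

For $x\in U$, the segment from $x$ to $\pi(x)$ lies in $\{h\le64\kappa\eta\}$, hence in $U'$ by (4). So the inclusion $U\to U'$ is homotopic to the composite $U\xrightarrow{\pi}\mathcal M\to U'$. The first map is surjective on homology and the second is injective, because $\pi$ retracts both $U$ and $U'$ onto $\mathcal M$. □

### 4.1 The Diffeomorphism Type

Suppose that the same data are locally dense in two manifolds with the same parameters (and the same $\rho$, if the windows are balls). By (5), each manifold lies within $16\kappa\eta$ of the other. The last assertion of Theorem 3.1 thus follows from the next statement.

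**Proposition 4.1** *Let $\mathcal M,\mathcal M'$ be compact connected submanifolds satisfying (1), (2) and (3). Suppose their Hausdorff distance in the maximum norm is at most $\epsilon$. If $\epsilon$ is small enough in terms of $\kappa$ alone, they are diffeomorphic.*

PROOF: Suppose $p+\nu=p'+\nu'$, where $\nu,\nu'$ are normal to $\mathcal M$ at $p,p'$ and $\|\nu\|,\|\nu'\|<1/(2\kappa)$. By (3),

$$|p-p'|_2^2=\langle\nu,p'-p\rangle+\langle\nu',p-p'\rangle\le\kappa(\|\nu\|+\|\nu'\|)\,|p-p'|_2^2,$$

so $p=p'$. Also, (3) bounds the second fundamental form: $|\langle\nu,\mathrm{II}(u,u)\rangle|<|u|_2^2$ for tangent $u\ne0$. These normal vectors therefore sweep out a tubular neighborhood, with smooth projection $\pi_0$.

This neighborhood contains $\mathcal M'$. Indeed, given $x\in\mathcal M'$, take $p_0\in\mathcal M$ within $\epsilon$ of $x$ and solve $\dot z=P_z(x-z)$ from $p_0$. For $u=z-p_0$ we have

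$$\dot u=-u+Q_zu+P_z(x-p_0).$$

The last two terms have norms at most $\kappa\|u\|^2$ and $2\kappa\epsilon$, so $\|u\|$ never exceeds $3\kappa\epsilon$. This is a gradient flow, so it accumulates at a point $p$ where $x-p$ is normal, and $\|x-p\|\le4\kappa\epsilon$.

Next, $\pi_0$ is an immersion on $\mathcal M'$. Otherwise some $v\in T_x\mathcal M'$ with $\|v\|=1$ is normal to $\mathcal M$ at $p=\pi_0(x)$. By (2), the geodesic $c$ of $\mathcal M'$ with initial velocity $v$ satisfies $\|c''\|\le2\kappa\|c'\|^2$. Hence $\|c(t)-x-tv\|\le4\kappa t^2$ for $0\le t\le1/(4\kappa)$. A point $q\in\mathcal M$ within $\epsilon$ of $c(t)$ satisfies $q-p=tv+O_\kappa(t^2+\epsilon)$ in the maximum norm. Applying $Q_p$ and using (1) and (2) gives $t=O_\kappa(t^2+\epsilon)$. This is false at $t=\sqrt\epsilon$.

By symmetry the dimensions agree, so $\pi_0:\mathcal M'\to\mathcal M$ is a covering. Its two composites with the projection in the other direction move points by at most $8\kappa\epsilon$. They are homotopic to the identity by Lemma 4.3, whose proof used only (2). A covering that is a homotopy equivalence has one sheet. □

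## 5 Probability Bounds

We must show that every local pattern occurring anywhere on $\mathcal M$ has probability bounded below, independently of $D$. We do so by steering a set of typical configurations toward the pattern. The steering acts on boundedly many coordinates, so it loses only a bounded factor in measure.

Let $J$ be a set of coordinates. For $i\in J$, let $y_i$ be a value taken by the $i$th coordinate on $\mathcal M$. Put $v(z)_i=z_i-y_i$ for $i\in J$, and $v(z)_i=0$ otherwise. Then $\|v\|\le\Delta$ on $\mathcal M$. Let $\Phi$ be the time-one map of the flow

$$\dot z=-P_zv(z).$$

**Lemma 5.1** *For every measurable $A\subset\mathcal M$ we have $\mu(\Phi(A))\ge e^{-10\kappa^3\Delta|J|}\mu(A)$. If $\rho(i,J)\ge u>0$, then $|\Phi(z)_i-z_i|\le\kappa\Delta e^{-u}$.*

PROOF: Letting $q\to p$ in (2) gives $\|\mathrm{II}(a,a)\|\le2\kappa\|a\|^2$ for tangent vectors $a$. If $\xi$ is a vector of independent random signs, the mean curvature vector is

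$$H=\operatorname{tr}\mathrm{II}=\mathbb E\,\mathrm{II}(P\xi,P\xi).$$

By (1), $\|P\xi\|\le2\kappa$. Thus $\|H\|\le8\kappa^3$, whatever the dimension.

The divergence of $Pv$ with respect to $\mu$ is

$$\sum_{i\in J}P_{ii}+\langle H,v\rangle+\langle\nabla_{\mathcal M}\log\phi,v\rangle.$$

Its absolute value is at most $(1+8\kappa^3\Delta+\kappa\Delta)|J|$, which proves the first claim. For the second, note that $\dot z_i=(Q_zv)_i$ when $i\notin J$, and apply (1). □

The flow halves the error on a region, at the price of shrinking the region.

**Lemma 5.2** *Let $u\ge L$ and $B(S,u)\subset J$. Suppose $y$ agrees on $B(S,u)$ with a point $q\in\mathcal M$. If $\|z-q\|_{B(S,u)}\le2\eta$, then $\|\Phi(z)-q\|_{B(S,u-L)}\le\eta$.*

PROOF: Write $\zeta=z-q$ along the flow. Suppose that at some moment $|\zeta_i|\le2\eta$ on $B(S,a)$, where $2r\le a\le u$. Put

$$\omega_i=\min\big(1,e^{a-r-\rho(i,S)}\big),\qquad E=\max\big(\eta,\max_i\omega_i|\zeta_i|\big).$$

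Outside $B(S,a)$ we have $\omega_i\Delta\le\eta$, and inside it $v=\zeta$. So $E\le2\eta$ at this moment, and $\omega_i|v_i|\le E$ at all times. Since $\omega_ie^{-\rho(i,l)}\le\omega_l$, inequality (1) gives $\omega_i|\dot\zeta_i|\le2\kappa E$. By Gronwall's inequality, $E\le2\eta e^{2/5}<3\eta$ for the next $1/(5\kappa)$ units of time. During this period $|\zeta_i|\le3\eta$ on $B(S,a-r)$.

Now let $i\in B(S,a-2r)$. Then

$$\dot\zeta_i+\zeta_i=(Q_z\zeta)_i+(Q_z(v-\zeta))_i.$$

By (2), the first term is at most $\kappa\max(9\eta^2,\Delta^2e^{-r})\le\eta/8$ in absolute value. By (1), the second is at most $2\kappa\Delta e^{-r}\le\eta/8$. Hence

$$|\dot\zeta_i+\zeta_i|\le\eta/4.\tag{6}$$

In particular, $|\zeta_i|\le2\eta$ still holds on $B(S,a-2r)$ at the end of the period.

Apply this $5\kappa$ times, starting with $a=u$. It follows that (6) holds on $B(S,u-L)$ throughout the time interval $[0,1]$. There the final error is at most $2\eta/e+\eta/4<\eta$. □

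We now chain these steps along paths in $\mathcal M$, treating several windows at once.

**Lemma 5.3** *Let $S_1,\dots,S_k$ be sets of at most $s$ coordinates, at mutual distances greater than $3R$. For any $y^1,\dots,y^k\in\mathcal M$, the set*

$$A=\{z\in\mathcal M:\|z-y^a\|_{S_a}>2\eta\text{ for all }a\}$$

*has $\mu(A)\le(1+\alpha)^{-k}$.*

PROOF: Assume $\mu(A)>0$. Fix $T\subset\{1,\dots,k\}$, and let $J$ be the disjoint union of the sets $B(S_a,R)$, $a\in T$. Then $|J|\le|T|\,sN(R)$.

Divide the range of each coordinate in $J$ into $m$ intervals of length at most $\eta$. One of the resulting boxes meets $A$ in a set $A'$ with $\mu(A')\ge m^{-|J|}\mu(A)$. Pick $q\in A'$. For each $a\in T$, Definition 2.1(c) gives points

$$q=q^a_0,\ q^a_1,\ \dots,\ q^a_m=y^a$$

of $\mathcal M$, with consecutive points within $\eta$ of each other. Let $\Phi_t$ be the map above whose target equals $q^a_t$ on $B(S_a,R)$. Apply $\Phi_1,\dots,\Phi_m$ in turn to a point of $A'$.

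By Lemma 5.2 and induction, after $t$ steps the point is within $\eta$ of $q^a_t$ on $B(S_a,R-tL)$, for each $a\in T$. For $a\notin T$, Lemma 5.1 shows that the coordinates in $S_a$ move by at most $m\kappa\Delta e^{-2R}\le\eta$ in total. The image of $A'$ is therefore contained in

$$A_T=\{z\in\mathcal M:\|z-y^a\|_{S_a}\le\eta\text{ exactly when }a\in T\}.$$

By Lemma 5.1,

$$\mu(A_T)\ge e^{-10\kappa^3\Delta m|J|}\,m^{-|J|}\mu(A)\ge\alpha^{|T|}\mu(A).$$

The sets $A_T$ are disjoint. Summing over $T$ gives $1\ge(1+\alpha)^k\mu(A)$. □

PROOF OF PROPOSITION 3.2: For each window $S$ choose at most $m^s$ points $y\in\mathcal M$ such that every point of $\mathcal M$ is within $\eta$ of one of them on $S$. Suppose that for each pair $(S,y)$ some sampled point, before noise, is within $2\eta$ of $y$ on $S$. Noise and rounding add at most $\eta$, so the data are locally dense.

By Lemma 5.3 with $k=1$, the probability that some pair is missed is at most $(mD)^s(1+\alpha)^{-n}$. Finally, $\log(1+\alpha)\ge\alpha/2$. □

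PROOF OF THEOREM 3.2: The windows are now balls, so there are at most $Dm^s$ pairs $(S,y)$. Given a pair, choose greedily $k\ge g/N(3R+2r)$ group elements $\sigma_a$ whose windows $\sigma_aS$ are more than $3R$ apart. If a sampled point $z$ is within $2\eta$ of $\sigma_ay$ on $\sigma_aS$, then $\sigma_a^{-1}z$ is within $2\eta$ of $y$ on $S$. By Lemma 5.3, the enlarged sample misses the pair with probability at most $(1+\alpha)^{-nk}$. A union bound finishes the proof. □

## 6 The Fragmentation Argument

Here we prove Theorem 3.3. Each vertex of a simplex has a path to the base point. We move different blocks of coordinates along the paths of different vertices, with block lengths given by the barycentric coordinates. For a $k$-simplex this brings everything to the base point, except near the $k$ boundaries between blocks.

**Lemma 6.1** *Let $K$ be a finite simplicial complex and $f:K\to\{h\le\beta\}$ continuous, where $0\le\beta\le1/2$. After subdividing $K$, there is a homotopy $f_t:K\to\{\ell\le\beta+2\eta\}$, $0\le t\le D$, with $f_0=f$ and the following properties at each point $u$ of the $k$-skeleton.*

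*(i) $f_D(u)\in Z_k$. In particular $f_D$ sends all vertices to $x_1$.*

*(ii) If $f(u)\in Z_{k'}$, then $f_t(u)\in Z_{k+k'+1}$ for all $t$.*

PROOF: Subdivide so that $f$ varies by at most $\eta$ on each simplex, and order the vertices. Choose $p\in\mathcal M$ within $\eta$ of $x_1$. For each vertex $a$, choose a path $\gamma_a$ as in Definition 2.1(c), from a point of $\mathcal M$ nearest to $f(a)$ to $p$.

For an interval $I\subset[0,D]$, possibly empty, define

$$c_l(I)=\max\big(0,\,2\,|I\cap[l-1,l]|-1\big),\qquad\theta_i(I)=\min_l\Big(c_l(I)+\frac{\rho(i,l)}\Lambda\Big).$$

These numbers lie in $[0,1]$, depend continuously on the endpoints of $I$, and vanish when $|I|=0$. The function $i\mapsto\theta_i(I)$ is $1/\Lambda$-Lipschitz for $\rho$. Since $\theta_i\le c_i$, among intervals with disjoint interiors at most one has $\theta_i>0$.

Let $u$ have barycentric coordinates $\lambda_a$. Divide $[0,D]$ into consecutive intervals $I_a$ of lengths $\lambda_aD$, in the order of the vertices. Put $\theta_i^a=\theta_i(I_a\cap[0,t])$ and

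$$f_t(u)_i=f(u)_i+\sum_a\Big[\gamma_a(\theta^a_i)-\gamma_a(0)+\theta^a_i\big(\gamma_a(0)-f(u)+x_1-p\big)\Big]_i.$$

This is continuous in $(u,t)$, and $f_0=f$. For each $i$ at most one summand is nonzero. If $\lambda_a>0$ and $\theta_i^{a'}=0$ for all $a'\ne a$, then with $\theta=\theta_i^a$,

$$f_t(u)_i=\gamma_a(\theta)_i+(1-\theta)\big(f(u)-\gamma_a(0)\big)_i+\theta(x_1-p)_i.\tag{7}$$

The last two terms together are at most $\beta+\eta$ in absolute value.

Consider a window $S=B(i,r)$. Suppose first that at most one of the functions $\theta^a$ is nonzero on $S$. It varies from its value at $i$ by at most $r/\Lambda$. By (7), $f_t(u)$ is then within $\beta+\eta+\Delta r/\Lambda$ of $\gamma_a(\theta_i^a)$ on $S$.

If instead two or more are nonzero on $S$, each of them vanishes somewhere on $S$, so all are at most $2r/\Lambda$ there. Then $\|f_t(u)-f(u)\|_S\le2\Delta\cdot2r/\Lambda=\eta$. In both cases $f_t(u)$ is within $\beta+2\eta$ of a point of $\mathcal M$ on $S$, as required.

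For $u$ in the $k$-skeleton, the intervals $I_a$ have at most $k$ endpoints in $(0,D)$. Call these endpoints *cuts*, together with $t$ if $0<t<D$. Suppose $i\notin W_{\lceil c\rceil}$ for every cut $c$. Then the intervals $[l-1,l]$, $l\in B(i,\Lambda)$, either all lie in one $I_a\cap[0,t]$ or all lie in $[t,D]$. In the first case $\theta_i^a=1$, and (7) gives $f_t(u)_i=(x_1)_i$. In the second case, which cannot occur when $t=D$, we have $f_t(u)_i=f(u)_i$. This proves (i) and (ii). □

PROOF OF THEOREM 3.3: Since $X\subset U$ and $X'\subset U'$, the retraction $\pi$ is defined on both. We show that $\pi_*:H_j(X)\to H_j(\mathcal M)$ is onto, and that it has the same kernel as $H_j(X)\to H_j(X')$.

Apply Lemma 6.1 to a triangulation of $\mathcal M$, with $f$ the inclusion and $\beta=0$. By (i) and (4), $f_D$ maps the $j$-skeleton into $Z_j\cap U(7\eta)$. The image of each simplex contains $x_1$, so it lies in $X$. The homotopy stays in $U$, and applying $\pi$ shows that $\pi f_D$ is homotopic to the identity. Every class in $H_j(\mathcal M)$ is carried by the $j$-skeleton, so $\pi_*$ is onto.

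A class that dies in $X'$ is clearly killed by $\pi_*$. Conversely, let $z$ be a $j$-cycle in $X$ whose image under $\pi$ bounds. Using the segments from $x$ to $\pi(x)$, we see that $z$ bounds in $\{h\le\beta\}$ with $\beta=64\kappa\eta$. Represent this by a map $f$ from a finite complex $K$ of dimension at most $j+1$. The cycle is carried by a subcomplex $K_0$ of dimension at most $j$, with $f(K_0)\subset X$.

Apply Lemma 6.1. By (4), the homotopy lies in $U(70\kappa\eta)$. By (ii), its restriction to $K_0$ lies in $Z_{2j+1}$, hence in $X'$. By (i), $f_D(K)$ lies in $Z_{j+1}$ and is connected to $x_1$, so it too lies in $X'$. Thus $z$ bounds in $X'$.

Each coordinate ranges over at most $C$ grid cells. So the complexes in Step 2 have at most $(C^wD)^{2j+1}$ cells, and each is tested in time $O(nsD)$. Integer homology groups and the images of maps between them are computable in polynomial time by Hermite and Smith normal forms [18]. □

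## 7 Sparse Equations and the Condition Number $\kappa$

Let $\mathcal M$ be a compact connected component of the zero set of a smooth map $F=(F_a)$. Suppose each equation involves at most $\sigma$ coordinates and each coordinate occurs in at most $\sigma$ equations. The *interaction graph* joins two coordinates if they occur in a common equation. Scale the equations so that, on the convex hull of $\mathcal M$,

$$\sum_i|\partial_iF_a|\le1,\qquad\sum_{i,l}|\partial_i\partial_lF_a|\le1.$$

Write $J$ for the Jacobian matrix of $F$, and $G=JJ^T$.

**Proposition 7.1** *Suppose that on $\mathcal M$ the matrix $G$ is invertible and $G^{-1}$ has absolute row sums at most an integer $K$. Then (1), (2) and (3) hold with $\kappa=4\sigma K$ and with $\rho$ equal to $1/\kappa$ times the distance in the interaction graph. One may take $N(u)=(\sigma^2+1)^{\lfloor\kappa u\rfloor}$.*

PROOF: We use the conjugation method of Combes and Thomas [19]. Fix $i$ and work in its component of the graph. Give the coordinate $l$ the weight $\omega_l=e^{-\rho(i,l)}$. Give each equation the largest weight of its coordinates. Use the corresponding weighted maximum norms.

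If $G_{ab}\ne0$, the weights of $a$ and $b$ differ by a factor of at most $e^{1/\kappa}$. The absolute row sums of $G$ are at most $\sigma$. So conjugating $G$ by the weights changes it by at most $(e^{1/\kappa}-1)\sigma\le1/(2K)$ in row sum norm. Hence $G^{-1}$ has weighted norm at most $2K$. The weighted norms of $J$ and $J^T$ are at most $2$ and $\sigma$. Since $Q=J^TG^{-1}J$, this proves (1).

For $p,q\in\mathcal M$, Taylor's theorem gives

$$|(J_p(q-p))_a|\le\tfrac12\max_{l\text{ in }F_a}(q_l-p_l)^2.$$

Applying $J^TG^{-1}$ gives (2). As $G$ is symmetric, $J^TG^{-1}$ has norm at most $K$ on $\ell^1$, and summing over $a$ gives (3). □

On graphs of polynomial growth, a Euclidean bound $G\succeq I/K'$ is enough. Indeed, the series $G^{-1}=\sigma^{-1}\sum_k(I-G/\sigma)^k$ shows that the entries of $G^{-1}$ decay exponentially with distance [20]. The row sums are then bounded in terms of $\sigma$, $K'$ and the growth.

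**An example.** Consider the intersection of quadrics in complex variables

$$|a_i|^2+|b_i|^2=1\quad(1\le i\le k),\qquad|a_i|^2+2|a_{i+1}|^2+|c_i|^2=\tfrac52\quad(1\le i<k).$$

It is a manifold of dimension $4k-1$, locally constrained along a path with parameters independent of $k$.

To check the conditioning, we solve the linearized equations by varying only those squared moduli that are at least $0.01$. Put $t_i=|a_i|^2$. The variation of $t_i$ is forced if $t_i<0.01$ or $t_i>0.99$, and is free otherwise. The second equation can be solved using $c_i$ unless $|c_i|^2<0.01$. In that case call it tight; then $t_i>0.49$ and $t_{i+1}>0.74$.

If a tight equation has $t_{i+1}$ free, solve it for the variation of $t_{i+1}$. This recursion contracts by the factor $1/2$. Otherwise $t_i\le0.52$, so $t_i$ is free and the preceding equation is not tight. Then solve for the variation of $t_i$. This gives a right inverse of $J$ that is bounded on $\ell^2$.

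For the diameter, move each squared modulus from its value $A$ to its value $A'$ at $t_1=\dots=t_k=1/2$, along $(1-u^2)A+u^2A'$, $0\le u\le1$. Then rotate all the phases. Since $A'\ge1/2$, all speeds are bounded.

## 8 A Lower Bound

The factor $\log D$ is necessary, and so is an exponential dependence on the diameter.

**Theorem 8.1** *There are absolute constants $\kappa_0,\Delta_0,c>0$ with the following property. Place the coordinates on a path, four to a site, and let $\rho$ be the distance between sites. Let $\Delta\ge\Delta_0$ and $D\ge\Delta^2$. Suppose a procedure finds the first Betti number with probability $3/4$, from $n$ noiseless uniform points, for every manifold that is locally constrained with this $\rho$ and parameters $\kappa_0,\Delta$. Then $n\ge e^{c\Delta}\log D$. With no bound on $\Delta$, it needs $n\ge e^{cD}$ for large $D$.*

PROOF: Constants in this proof are absolute. We first build a closed curve along which a front runs down a row of $k$ sites and returns, where $k$ is large.

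Fix a smooth bump that is positive exactly on $(0,2)$ and has integral $\pi$. For $t\in\mathbb R/2k\mathbb Z$ and $1\le i\le k$, let $z_i(t)$ move on the unit circle of $\mathbb C$. Its angular velocity is the sum of the translates of the bump to $(i,i+2)$ and $(1-i,3-i)$. Choose the phase so that the first translate carries $1$ to $-1$ and the second carries $-1$ to $1$. For $i=1$ and $i=k$ the two half turns overlap to form one full turn.

At each time one site or two adjacent sites are moving, and the position of a moving site determines $t$. So the curve is embedded, with speed bounded above and below. By compactness, if $t$ and $t'$ are at least $1$ apart, then some site moving at time $t$ has $|z_i(t)-z_i(t')|\ge c$.

In the other two coordinates of site $i$, put a circle of radius $3+\operatorname{Re}z_i(t)$. At an extra site $k+1$, put the circle

$$\{(\cos\psi,\ \sin\psi\cos a(t),\ \sin\psi\sin a(t),\ 0):\psi\in\mathbb R\}.$$

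Let $\mathcal M_0$ be the manifold obtained with $a=0$. Let $\mathcal M_1$ be obtained by letting $a$ increase smoothly from $0$ to $\pi$ during $[k+1,k+2]$, the circle being stationary at other times. Then $\mathcal M_0$ is a torus with $\beta_1=k+2$. The manifold $\mathcal M_1$ is the product of a $k$-torus and a Klein bottle, with $\beta_1=k+1$. Both have path diameter $O(k)$.

The tangent space has an orthogonal basis of vectors each supported on at most three consecutive sites. This gives (1). For (2), let $p,q$ lie over $t,t'$.

If $t$ and $t'$ are less than $1$ apart, both points lie over an arc of length $3$ with integer endpoints. That part of the manifold is a product of round circles and one of finitely many compact embedded manifolds with boundary, occupying boundedly many consecutive sites. So (2) holds uniformly.

Suppose instead that $t$ and $t'$ are at least $1$ apart. At a site that is at rest in the same state at both times, (2) is the inequality for a round circle. Every other site is within distance $2$ of a site where $p$ and $q$ differ by at least $c$. There (2) holds because its left side is bounded.

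For $t\in[1,2]$ the circles at sites $2,\dots,k$ have radius $4$. For $t\in[k+1,k+2]$ those at sites $1,\dots,k-1$ have radius $2$. Hence the part where $\mathcal M_0$ and $\mathcal M_1$ differ has relative volume $O(2^{-k})$ in each. Their uniform measures have a common component of mass $\lambda=1-O(2^{-k})$. Distinguishing them takes $c2^k$ points, and choosing $k$ proportional to $D$ proves the last claim. Unused coordinates are set to zero.

For the first claim, take $k=\lfloor c_1\Delta\rfloor$ with $c_1$ small. Form a product of $f=\lfloor D/(4k+4)\rfloor\ge c\sqrt D$ factors, each independently $\mathcal M_0$ or $\mathcal M_1$ with probability $1/2$. Products preserve (1), (2) and the path diameter.

Call a factor *hidden* if all $n$ of its samples are drawn from the common component. This has probability $\lambda^n$, independently of its type. If $n\le c2^k\log f$, then $\lambda^n\ge f^{-1/2}$, so with probability tending to one at least $\sqrt f/2$ factors are hidden. Given the data, the set of hidden factors and the types of the others, the hidden types are independent and uniform. The first Betti number is additive over the factors, so any guess is then correct with probability $O(f^{-1/4})$. Taking $\Delta_0$ large and reducing $c$ completes the proof. □

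**Remark 1** The constants are large. For a path and fixed $\kappa$, Proposition 3.2 gives $\exp(O(\Delta^3\log^2 2\Delta))\log D$ points, against the lower bound $e^{c\Delta}\log D$. We have not determined the exact dependence on $\Delta$.

**Remark 2** Condition (1) excludes systems in which a local displacement is transmitted undamped over long distances. In the lower bound, (1) and (2) both hold, and what hides the topology is a front that takes a long time to cross the system.

**Remark 3** The proof of Theorem 3.3 also shows that $\beta_j(\mathcal M)\le(C^wD)^j$. We do not know whether homology in a fixed degree can be computed in polynomial time for locally constrained manifolds with an arbitrary interaction graph.

## References

[1] P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. Discrete Comput. Geom. 39. 2008.

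[2] D. Attali, H. Dal Poz Kouřimská, C. Fillmore, I. Ghosh, A. Lieutier, E. Stephenson, M. Wintraecken. Tight bounds for the learning of homotopy à la Niyogi, Smale, and Weinberger for subsets of Euclidean spaces and of Riemannian manifolds. arXiv:2206.10485.

[3] S. Balakrishnan, A. Rinaldo, D. Sheehy, A. Singh, L. Wasserman. Minimax rates for homology inference. arXiv:1112.5627.

[4] S. Balakrishnan, A. Rinaldo, A. Singh, L. Wasserman. Tight lower bounds for homology inference. arXiv:1307.7666.

[5] F. Chazal, S. Oudot. Towards persistence-based reconstruction in Euclidean spaces. arXiv:0712.2638.

[6] F. Cucker, T. Krick, M. Shub. Computing the homology of real projective sets. arXiv:1602.02094.

[7] G. Peyré. Manifold models for signals and images. Computer Vision and Image Understanding 113. 2009.

[8] M. Kamb, S. Ganguli. An analytic theory of creativity in convolutional diffusion models. ICML. 2025.

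[9] G. Carlsson, T. Ishkhanov, V. de Silva, A. Zomorodian. On the local behavior of spaces of natural images. Int. J. Computer Vision 76. 2008.

[10] G. Bresler, E. Mossel, A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. SIAM J. Comput. 42. 2013.

[11] R. Vandermeulen, W. M. Tai, B. Aragam. Breaking the curse of dimensionality in structured density estimation. NeurIPS. 2024.

[12] D. Cohen-Steiner, H. Edelsbrunner, J. Harer. Stability of persistence diagrams. Discrete Comput. Geom. 37. 2007.

[13] E. Michael. Paraconvex sets. Math. Scand. 7. 1959.

[14] E. Lieb, D. Robinson. The finite group velocity of quantum spin systems. Comm. Math. Phys. 28. 1972.

[15] H. Kesten. On the number of self-avoiding walks. J. Math. Phys. 4. 1963.

[16] W. Thurston. Foliations and groups of diffeomorphisms. Bull. Amer. Math. Soc. 80. 1974. See also S. Nariman, Thurston's fragmentation and c-principles, Forum Math. Sigma 11, 2023.

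[17] H. Federer. Curvature measures. Trans. Amer. Math. Soc. 93. 1959.

[18] R. Kannan, A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. SIAM J. Comput. 8. 1979.

[19] J. M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm. Math. Phys. 34. 1973.

[20] S. Demko, W. Moss, P. Smith. Decay rates for inverses of band matrices. Math. Comp. 43. 1984.
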